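\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The Complexity of Learning Gaussian Chain Graphs\\ with Equal Error Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine which of the three standard interpretations of Gaussian chain graphs can be learned efficiently when the error variances are equal and the parameters are randomly perturbed. The chain components are unknown, and the goal is the graph itself rather than its equivalence class. For Andersson-Madigan-Perlman chain graphs on $p$ nodes, we give a polynomial-time algorithm that errs with probability at most $\delta$ given $O((p/\delta)^2\log(p/\delta))$ samples. The hidden factor is polynomial in the degree, the conditioning, and the inverse sizes of the edge weights and the perturbation. We show that $\Omega((p/\delta)^2)$ samples are necessary, although logarithmically many suffice if all the edges are directed or all are undirected. Lauritzen-Wermuth-Frydenberg chain graphs can also be learned with polynomial time and sample size. Multivariate regression chain graphs cannot, as they require $\Omega(4^p)$ samples.
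\end{abstract}

\section{PRELIMINARIES}

Our graphs have node set $V=\{1,\ldots,p\}$ and at most one edge, directed or undirected, between any two nodes. The connected components of the undirected part of a graph are its chain components, and $\tau(j)$ is the one that contains $j$. The graph is a chain graph (CG) if its chain components can be ordered so that every directed edge goes from an earlier component to a later one. We write $Pa(j)=\{k : k\to j\}$. For $P\subseteq V$, the set $An(P)$ consists of $P$ and the nodes with a directed path into $P$. We call $P$ ancestral if $An(P)=P$. In a CG, $An(Pa(j))$ is disjoint from $\tau(j)$.

A Gaussian CG model with equal error variances has the form
\begin{equation}\label{eq:sem}
X=BX+N, \qquad N\sim\mathcal{N}(0,\sigma^2\Omega),
\end{equation}
where $\Omega$ is a positive definite correlation matrix. Let $\Theta=\Omega^{-1}$ and $\Gamma=\Theta B$. There are three standard ways of attaching parameters to the edges of a CG $G$. They are known as the AMP \citep{AMP}, LWF \citep{LW,Frydenberg} and multivariate regression or MVR \citep{CW} interpretations.
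\begin{center}
\begin{tabular}{|c|ccc|}
\hline
Edge & AMP & LWF & MVR\\
\hline
$k\to j$ & $B_{jk}$ & $\Gamma_{jk}$ & $B_{jk}$\\
$j-k$ & $\Theta_{jk}$ & $\Theta_{jk}$ & $\Omega_{jk}$\\
\hline
\end{tabular}
\end{center}
Each parameter is non-zero exactly when its edge is in $G$. In all three cases, errors in different chain components are independent, and $Y_j=\sum_k B_{jk}X_k$ is a function of the errors in components that precede $\tau(j)$. In particular, $\min_j\var(X_j)=\sigma^2$. Our algorithms are not given $\sigma$, and their output does not change if all the data are multiplied by a constant. We therefore take $\sigma=1$ in the proofs.

We use a single number $\kappa\geq2$ to measure the difficulty of an instance. A model is \emph{$\kappa$-regular} if every edge parameter has absolute value at least $1/\kappa$, and the absolute row and column sums of $I-B$, $(I-B)^{-1}$, $\Omega$ and $\Theta$ are at most $\kappa$. These four matrices then have spectral norm at most $\kappa$, so the eigenvalues of $\Sigma=\var(X)$ lie in $[\kappa^{-3},\kappa^3]$. In the AMP case, every node has at most $\kappa^2$ parents. We allow $\kappa$ to grow with $p$. Since row and column sums exceed the spectral norm by a factor of at most $\sqrt p$, a polynomial $\kappa$ covers all models with polynomial conditioning and inverse polynomial edge parameters, however dense their graphs are.

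The graph is arbitrary, but the parameters are random, as in smoothed analysis \citep{ST}. For AMP and LWF CGs, a law on the parameters is \emph{$\kappa$-smooth} if it arises as follows. Fix the off-diagonal entries of a symmetric matrix $W$, non-zero exactly on the undirected edges. Draw the diagonal entries of $W$ and the parameters of the directed edges independently, each from a density bounded by $\kappa$, in such a way that $W$ is positive definite and $W_{jj}\leq\kappa$ almost surely. Finally, let $\Omega$ be the correlation matrix of $W^{-1}$. This last step is the rescaling of \citet[Lemma 2]{Pena2018}, and it gives $\Theta$ the same zeros as $W$. For MVR CGs, a law is $\kappa$-smooth if all the edge parameters are independent with densities bounded by $\kappa$.

Throughout, $\delta\in(0,1/2]$ is a failure probability, $C$ is an absolute constant that may change between occurrences, and the exponent in $\kappa^{O(1)}$ is absolute. For $\epsilon\in(0,1)$, let
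\[
t(\epsilon)=\frac{\delta\epsilon^4}{24p\kappa^4}.
\]
We call $\Omega$ \emph{$\epsilon$-transitive} if $|\Omega_{jk}|\geq\epsilon$ and $|\Omega_{jl}|\geq\epsilon$ together imply $|\Omega_{kl}|\geq2t(\epsilon)$. This is the property that separates the first two interpretations from the third.

\begin{lemma}\label{lem:trans}
Under a $\kappa$-smooth law for an AMP or LWF CG, the probability that the model is $\kappa$-regular and $\Omega$ is not $\epsilon$-transitive is at most $\delta/3$.
\end{lemma}

\begin{proof}
Only distinct nodes $j,k,l$ can violate the implication. Fix $j$, and condition on all the entries of $W$ except $W_{jj}$. Let $H=(W_{-j,-j})^{-1}$, $g=-HW_{-j,j}$ and $y=W_{jj}-W_{j,-j}HW_{-j,j}$. Then $H$ and $g$ are fixed, whereas $y\in(0,\kappa]$ has density at most $\kappa$. Block inversion gives $(W^{-1})_{jj}=1/y$, $(W^{-1})_{jk}=g_k/y$ and $(W^{-1})_{kl}=H_{kl}+g_kg_l/y$. Hence, for $g_kg_l\neq0$,
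\[
\Omega_{jk}^2=\frac{g_k^2}{g_k^2+yH_{kk}}
\qquad\text{and}\qquad
\frac{\Omega_{kl}}{\Omega_{jk}\Omega_{jl}}=1+\alpha_{kl}\,y,
\quad\text{where }\alpha_{kl}=\frac{H_{kl}}{g_kg_l}.
\]
By the first identity, the sets $\{k:|\Omega_{jk}|\geq\epsilon\}$ are nested as $y$ varies. Whenever the model is $\kappa$-regular, this set has at most $\kappa/\epsilon$ elements. It therefore suffices to consider a fixed list of at most $(\kappa/\epsilon)^2$ pairs $(k,l)$.

A violation at $(k,l)$ implies $|1+\alpha_{kl}y|<\rho$, where $\rho=2t(\epsilon)/\epsilon^2\leq1/2$. This forces $|\alpha_{kl}|\geq1/(2\kappa)$, and so it confines $y$ to an interval of length at most $4\kappa\rho$. A union bound over $j$ and the pairs gives $p(\kappa/\epsilon)^2\cdot4\kappa^2\rho=\delta/3$.
\end{proof}

\section{LEARNING AMP CHAIN GRAPHS}

Suppose that we observe $n$ independent copies of $X$ and wish to recover $G$. If all the edges are directed, then equal error variances identify $G$ \citep{PB}. The graph can then be found in polynomial time by comparing conditional variances \citep{GH,CDW}, and $O(\log p)$ samples suffice for fixed $\kappa$ \citep{GTA}. Logarithmically many samples also suffice if all the edges are undirected \citep{MVL}.

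Less is known when both kinds of edges are present. \citet{Pena2018} studies identifiability of AMP CGs with equal error variances and random parameters, without bounds on time or sample size. Algorithms based on independence tests return only an equivalence class, and take exponential time on dense graphs \citep{MXG,Pena2012}. \citet{WB} recover AMP CGs with unknown components in polynomial time, provided that the determinants of the residual covariance matrices satisfy certain inequalities. \citet{ZZW} obtain a consistent estimator when the precision matrix has an identifiable decomposition into sparse and low-rank parts, and \citet{FQW} give consistent estimators for CGs over time series. Equal error variances imply neither the determinant conditions nor the low-rank ones. To our knowledge, it has been open whether equal error variances make CGs efficiently learnable, and at what sample size.

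The difficulty is that two effects compete. Leaving a parent of $j$ out of a conditioning set pushes the conditional variance of $X_j$ above 1. Conditioning on an error in $\tau(j)$ pushes it below 1. Both comparisons appear in \citet[Lemma 3 and Theorem 1]{Pena2018}. We need their exact combination. If $Q$ is ancestral and $j\notin Q$, then $X_Q$ and $N_Q$ span the same space. Moreover, $(Y_j,N_{Q\setminus\tau(j)})$ is independent of $N_{\tau(j)}$. Therefore
\begin{equation}\label{eq:split}
\var(X_j\mid X_Q)=\var(Y_j\mid N_Q)+\var(N_j\mid N_Q).
\end{equation}
The first term can make up for a deficit in the second. As there are exponentially many sets $Q$, a small perturbation of the parameters need not prevent this. Our algorithm uses Lemma \ref{lem:trans} to test only $\kappa^{O(1)}$ different sets per node. Like the algorithm of \citet{WD} for non-Gaussian models, it works with estimates of the errors of the nodes already processed.

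\begin{table}[t]
\caption{Algorithm for learning an AMP CG.}\label{tab:amp}
\begin{center}
\begin{tabular}{|rl|}
\hline
& {\bf Input}: The vectors $x_1,\ldots,x_p$, and the numbers $\kappa$ and $\delta$.\\
& {\bf Output}: A graph over $V$.\\
&\\
1 & Set $D=\emptyset$ and $s=\min_j\|x_j\|^2$\\
2 & Repeat $p$ times\\
3 & \quad For each $j\notin D$ and each $T\in\mathcal{T}(j,D)$, until $j$ is accepted\\
4 & \qquad Write the projection of $x_j$ onto $\spn\{r_l:l\in D\setminus T\}$ as $\sum_{l\in D}c_lx_l$\\
5 & \qquad Set $P=\{l:|c_l|>1/(4\kappa)\}$, and set $Q=An(P)$ in the graph found so far\\
6 & \qquad Skip $T$ unless $|P|\leq\kappa^2$ and $|c_l|\geq3/(4\kappa)$ for all $l\in P$\\
7 & \qquad Skip $T$ unless $|v(j,Q)/s-1|\leq3\xi$\\
8 & \qquad Accept $j$, regress $x_j$ on $\{x_l:l\in Q\}$, and add $l\to j$ for every $l$\\
  & \qquad whose coefficient exceeds $1/(2\kappa)$ in absolute value\\
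9 & \quad Add the accepted nodes to $D$ and compute their residuals $r_j$\\
10 & Let $R$ be the Gram matrix of $r_1,\ldots,r_p$ (fail if $D\neq V$)\\
11 & Add $j-k$ for all $j\neq k$ with $|s(R^{-1})_{jk}|>1/(2\kappa)$, and return the graph\\
\hline
\end{tabular}
\end{center}
\end{table}

Let $x_j\in\mathbb{R}^n$ be the sample of $X_j$ divided by $\sqrt n$, and let $z_j$ be the corresponding unobserved vector for $N_j$. For vectors, write $\cor(u,u')=\langle u,u'\rangle/(\|u\|\|u'\|)$. Let $r_j$ be the least squares residual of $x_j$ on its parents. Let $v(j,Q)$ be $n/(n-|Q|)$ times the squared distance from $x_j$ to $\spn\{x_l:l\in Q\}$. Set
\[
\epsilon=2^{-8}\kappa^{-7},\qquad t=t(\epsilon),\qquad \xi=\delta\kappa^{-a}/p,
\]
where $a$ is a sufficiently large absolute constant. None of the constants $C$ or exponents $O(1)$ below depends on $a$.

Given a set $D$ of processed nodes and $j\notin D$, call $k\in D$ an \emph{anchor} for $j$ if $|\cor(x_j,r_k)|\geq\epsilon/(2\kappa^2)$. The list $\mathcal{T}(j,D)$ consists of the empty set and, for every anchor $k$, the set
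\[
T_k=\{l\in D:|\cor(r_k,r_l)|\geq t\}.
\]
Each of these sets is a guess at the errors in $D$ that are noticeably correlated with $N_j$. Table \ref{tab:amp} gives the algorithm. It uses a number of arithmetic operations that is polynomial in $n$ and $p$.

We analyze it through three lemmas. In them, $r_j$ and $An$ refer to the true graph. They agree with what the algorithm computes as long as it has made no mistake. Let $\mathcal{E}$ be the event that the model is $\kappa$-regular and the following two statements hold.
\begin{itemize}
\item[(a)] For all $j,k$ and all linear combinations $U,U'$ of the variables indexed by $\{j,k\}\cup Pa(j)\cup Pa(k)$, the corresponding sample vectors satisfy $|\langle u,u'\rangle-\cov(U,U')|\leq\xi\sqrt{\var(U)\var(U')}$.
\item[(b)] For all $P$ with $|P|\leq\kappa^2$ and all $j\notin Q=An(P)$, we have $|v(j,Q)/\var(X_j\mid X_Q)-1|\leq\xi$.
\end{itemize}

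\begin{lemma}\label{lem:sample}
For every fixed $\kappa$-regular AMP model, $\mathcal{E}$ has probability at least $1-\delta/3$ if $n\geq p+C\kappa^2\xi^{-2}\log(p/\delta)$. On $\mathcal{E}$, the following hold.
\begin{itemize}
\item[(i)] $|s-1|\leq\xi$.
\item[(ii)] $\langle r_k,r_l\rangle$, $\langle z_k,r_l\rangle$ and $\cor(r_k,r_l)$ are within $C\xi$ of $\Omega_{kl}$, and $\cor(x_k,r_l)$ is within $C\xi$ of the correlation of $X_k$ and $N_l$.
\item[(iii)] The Gram matrix of $x_1,\ldots,x_p$ has its eigenvalues in $[\kappa^{-3}/2,2\kappa^3]$. Moreover, $\|R-\Omega\|\leq C p\xi$, and the eigenvalues of $R$ are at least $1/(2\kappa)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use a standard bound \citep[Theorem 4.6.1]{Vershynin}. For $\xi,\eta\in(0,1)$, the empirical second moment matrix of at least $C(m+\log(1/\eta))/\xi^2$ independent standard Gaussian vectors in $\mathbb{R}^m$ is within $\xi$ of the identity in spectral norm, with probability at least $1-\eta$. Statement (a) follows by whitening and a union bound over $p^2$ spaces of dimension at most $2\kappa^2+2$. For fixed $j$ and $Q$, the ratio in (b) is distributed as the mean of $n-|Q|$ independent squared standard Gaussians. Statement (b) thus follows from the case $m=1$ and a union bound over at most $p(p+1)^{\kappa^2}$ pairs $(j,P)$.

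Claim (i) follows from (a) and $\min_j\var(X_j)=1$. The vector $z_k-r_k$ is the projection of $z_k$ onto $\spn\{x_l:l\in Pa(k)\}$. As $N_k$ is uncorrelated with $X_{Pa(k)}$, (a) gives $\|z_k-r_k\|\leq\xi/\sqrt{1-\xi}\leq2\xi$. Together with (a), this proves (ii). Claim (iii) holds because the spectral norm of a $p\times p$ matrix is at most $p$ times its largest absolute entry, and $p\xi\leq\kappa^{-a}$.
\end{proof}

\begin{lemma}\label{lem:proj}
Assume $\mathcal{E}$. Let $D$ be ancestral, $j\notin D$ and $An(Pa(j))\subseteq F\subseteq D$. Write the projection of $x_j$ onto $\spn\{r_l:l\in F\}$ as $\sum_{l\in D}c_lx_l$. If $\sum_{l\in F}\Omega_{jl}^2\leq\epsilon\kappa$, then $|c_l-B_{jl}|\leq1/(4\kappa)$ for all $l\in D$.
\end{lemma}

\begin{proof}
Over an ancestral set, the vectors $r_l$ and the vectors $x_l$ have the same span. Therefore the projection $\Pi$ in the statement fixes $\sum_lB_{jl}x_l$, and $\sum_l(c_l-B_{jl})x_l=\Pi z_j$. By Lemma \ref{lem:sample},
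\[
\sum_l(c_l-B_{jl})^2\leq2\kappa^3\|\Pi z_j\|^2\leq4\kappa^4\sum_{l\in F}\langle z_j,r_l\rangle^2\leq8\kappa^5\epsilon+C\kappa^4p\xi^2\leq\frac{1}{16\kappa^2}.\qedhere
\]
\end{proof}

Let $D_0=\emptyset$ and $D_{h+1}=\{j:Pa(j)\subseteq D_h\}$. These sets are ancestral, they increase to $D_p=V$, and they depend only on $G$. Call $P$ a \emph{candidate} for $j$ if lines 4--6 produce and retain it for some $D=D_h$ with $j\notin D_h$ and some $T\in\mathcal{T}(j,D)$. A candidate $P$ for $j$ is a \emph{false tie} if $Q=An(P)$ satisfies
\[
Pa(j)\not\subseteq Q\qquad\text{and}\qquad|\var(X_j\mid X_Q)-1|\leq6\xi.
\]
The candidates depend on the same coefficients whose randomness has to rule out false ties. We handle this by varying one coefficient at a time and counting all the candidates that can appear as it varies.

\begin{lemma}\label{lem:tie}
Under a $\kappa$-smooth law, the probability that $\mathcal{E}$ holds and some node has a false tie is at most $\kappa^{O(1)}p\xi$.
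\end{lemma}

\begin{proof}
Assume $\mathcal{E}$, and let $P$ be a false tie for $j$, with $Q=An(P)$. The second term in Equation \ref{eq:split} does not depend on $B$. The first is a quadratic form $q$ in the coefficients $(B_{jk})_{k\in Pa(j)}$, and its matrix does not depend on these coefficients. Some parent $l$ of $j$ lies outside $Q$, so $q\geq\lambda_{\min}(\Sigma)B_{jl}^2\geq\kappa^{-5}$. Since $\sum_kB_{jk}\,\partial q/\partial B_{jk}=2q$ and $\sum_k|B_{jk}|\leq\kappa$, some $k\in Pa(j)$ satisfies
\begin{equation}\label{eq:tie}
|\var(X_j\mid X_Q)-1|\leq6\xi\qquad\text{and}\qquad\Big|\frac{\partial\var(X_j\mid X_Q)}{\partial B_{jk}}\Big|\geq\kappa^{-6}.
\end{equation}
We may assume that $G$ has at most $p\kappa^2$ directed edges, as $\mathcal{E}$ is empty otherwise. It thus suffices to fix an edge $k\to j$ and to bound by $\kappa^{O(1)}\xi$ the probability that $\mathcal{E}$ holds and some candidate for $j$ satisfies (\ref{eq:tie}).

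Condition on $W$, on the error samples $z_1,\ldots,z_p$, and on all the coefficients other than $b=B_{jk}$. The density of $b$ is still at most $\kappa$. For a fixed $Q$, the conditional variance in (\ref{eq:tie}) is a polynomial of degree at most two in $b$. Hence the values of $b$ that satisfy (\ref{eq:tie}) have Lebesgue measure at most $24\kappa^6\xi$. Call $b$ admissible if $\mathcal{E}$ holds for it, and note that admissible values lie in $[-\kappa,\kappa]$. It remains to show that only $\kappa^{O(1)}$ sets are candidates for $j$ at one or more admissible values.

A set $D_h$ that omits $j$ omits its descendants too. So the vectors $x_l$ and $r_l$ with $l\in D_h$ do not depend on $b$, and neither do the sets $T_l$. The only vector in lines 3--6 that varies is $x_j$, through $x_j(b)=x_j(b_0)+(b-b_0)x_k$.

We first count the anchors. Fix an admissible $b_0$. If $l$ is an anchor for $j$ at an admissible $b$, then Lemma \ref{lem:sample}(ii) and $\var(X_j)\geq1$ give
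\[
\frac{\epsilon}{4\kappa^2}\leq|\cov(X_j(b),N_l)|\leq|\cov(X_j(b_0),N_l)|+2\kappa\,|\cov(X_k,N_l)|.
\]
At $b_0$, the matrix $\cov(X,N)=(I-B)^{-1}\Omega$ has absolute row sums at most $\kappa^2$. Hence at most $12\kappa^5/\epsilon=\kappa^{O(1)}$ nodes are ever anchors for $j$.

Now fix one such anchor $l$, or fix the choice $T=\emptyset$. Let $\Pi_h$ be the projection used in line 4 when $D=D_h$. Whether a processed node belongs to $T_l$ does not change with $h$, so the ranges of the $\Pi_h$ increase with $h$. By line 6, the coefficient vectors of two different candidates, padded with zeros, differ by at least $1/(2\kappa)$ in some coordinate. By Lemma \ref{lem:sample}(iii), the two projected vectors are then at distance at least $\Delta=(8\kappa^5)^{-1/2}$.

Divide $[-\kappa,\kappa]$ into $\kappa^{O(1)}$ intervals of length at most $\Delta/(3\sqrt{2\kappa^3})$. Consider an interval with an admissible point $b^*$. Every $b$ in it satisfies $\|x_j(b)-x_j(b^*)\|\leq\Delta/3$. So, if admissible values $b,b'$ in this interval give different candidates at stages $h,h'$, then
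\[
\|\Pi_hx_j(b^*)-\Pi_{h'}x_j(b^*)\|\geq\Delta/3.
\]
Projections of a fixed vector onto increasing subspaces have orthogonal increments, and $\|x_j(b^*)\|^2\leq2\kappa^3$. The interval therefore contributes at most $1+18\kappa^3/\Delta^2$ candidates. Summing over the intervals and the anchors gives $\kappa^{O(1)}$ candidates in total.
\end{proof}

\begin{theorem}\label{the:amp}
There is an absolute constant $c$ with the following property. Let $G$ be any AMP CG, with parameters drawn from a $\kappa$-smooth law, and let
\[
n\geq\kappa^c\,(p/\delta)^2\log(p/\delta).
\]
Then the probability that the model is $\kappa$-regular and the algorithm in Table \ref{tab:amp} does not return $G$ is at most $\delta$.
\end{theorem}

\begin{proof}
Choose $a$ so large that the bound in Lemma \ref{lem:tie} is at most $\delta/3$ and that the error $C\xi$ in Lemma \ref{lem:sample}(ii) is less than $t$. Then choose $c$ so that Lemma \ref{lem:sample} applies. By Lemmas \ref{lem:trans}, \ref{lem:sample} and \ref{lem:tie}, it suffices to prove correctness when $\mathcal{E}$ holds, $\Omega$ is $\epsilon$-transitive and there are no false ties. We show by induction that $D=D_h$ after $h$ rounds, with the correct parents for every node in $D$. Assume this for $h$, and let $j\notin D$.

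Suppose first that $j$ is accepted with the set $Q$. Line 7, statement (b) and Lemma \ref{lem:sample}(i) give $|\var(X_j\mid X_Q)-1|\leq6\xi$. As there are no false ties, $Pa(j)\subseteq Q\subseteq D$, and so $j\in D_{h+1}$. Equation \ref{eq:split} now gives $\Omega_{jQ}\Omega_{QQ}^{-1}\Omega_{Qj}\leq6\xi$, whence $\sum_{l\in Q}\Omega_{jl}^2\leq6\xi\kappa\leq\epsilon\kappa$. By Lemma \ref{lem:proj}, applied with both of its sets equal to $Q$, line 8 finds exactly the parents of $j$.

Suppose next that $Pa(j)\subseteq D$. We must show that $j$ is accepted. Let $J=\{l\in D:|\Omega_{jl}|\geq\epsilon\}$. We claim that some $T\in\mathcal{T}(j,D)$ satisfies
\[
J\subseteq T\subseteq\tau(j).
\]
If $J$ is empty, take $T=\emptyset$. Otherwise, pick $k\in J$. Then $k\in\tau(j)$, so $\cov(X_j,N_k)=\Omega_{jk}$, and the correlation of $X_j$ and $N_k$ is at least $\epsilon/\kappa^2$ in absolute value. Thus $k$ is an anchor. Transitivity gives $|\Omega_{kl}|\geq2t$ for $l\in J$, whereas $\Omega_{kl}=0$ for $l\notin\tau(j)$. By Lemma \ref{lem:sample}(ii), $T=T_k$ is as claimed.

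For this $T$, the set $F=D\setminus T$ contains $An(Pa(j))$, and $\sum_{l\in F}\Omega_{jl}^2\leq\epsilon\sum_l|\Omega_{jl}|\leq\epsilon\kappa$. By Lemma \ref{lem:proj}, line 5 gives $P=Pa(j)$ and line 6 retains it. Since $An(P)$ is disjoint from $\tau(j)$, Equation \ref{eq:split} gives $\var(X_j\mid X_{An(P)})=1$. The test in line 7 is therefore passed. This completes the induction.

Finally, Lemma \ref{lem:sample} gives $\|sR^{-1}-\Theta\|\leq C\kappa^2p\xi<1/(2\kappa)$. Hence line 11 finds exactly the undirected edges of $G$.
\end{proof}

\section{LOWER BOUNDS}

The bounds in this section hold for all estimators, whatever their running time, and even if $\sigma$ is known. They rest on a comparison of two regression models that differ only in their residual variance.

\begin{lemma}\label{lem:tv}
Let $Z$ be a standard Gaussian vector. Consider two models in which $U$ given $Z$ has the law $\mathcal{N}(\beta^TZ,\nu)$ and $\mathcal{N}(\beta^TZ,\nu')$ respectively, where $\nu,\nu'\in[3/4,1]$. For $n$ independent copies of $(Z,U)$, the total variation distance between the models is at most $|\nu-\nu'|\sqrt{n/2}$.
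\end{lemma}

\begin{proof}
Let $y=\nu/\nu'\geq3/4$. The Kullback-Leibler divergence for one copy is $(y-1-\log y)/2\leq(y-1)^2/2\leq(\nu-\nu')^2$. The claim follows from Pinsker's inequality.
\end{proof}

Consider the AMP CGs $1\to2-3$ and $1-2\leftarrow3$. Put the number $\beta_1$ on the edge between 1 and 2, and $\beta_3$ on the other edge. It acts as a coefficient on the directed edge and as an error correlation on the undirected one. In both models, $X_1$ and $X_3$ are independent standard Gaussians, and the mean of $X_2$ given them is $\beta_1X_1+\beta_3X_3$. The residual variance is $1-\beta_3^2$ in the first model and $1-\beta_1^2$ in the second. The two distributions thus coincide if $\beta_1=\beta_3$, which shows that Theorem \ref{the:amp} has no analogue for worst-case parameters.\footnote{For $\beta_1=\beta_3=1/2$, the common distribution is faithful to both graphs. The identifiability statement of \citet[Theorem 1]{Pena2018} therefore needs its assumption of random parameters, and not only the faithfulness that follows from it. We do not use that statement.} Near coincidences determine the sample complexity.

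\begin{theorem}\label{the:lower}
Let $p\geq3$. Suppose that an estimator returns $G$ with probability at least $1-\delta$ for every AMP CG $G$ and every $18$-smooth law on $18$-regular models. Then
\[
n\geq\Big(\frac{\lfloor p/3\rfloor}{16\,\delta}\Big)^2.
\]
\end{theorem}

\begin{proof}
Form $m=\lfloor p/3\rfloor$ disjoint triples, and leave any other nodes isolated. On each triple, choose one of the two graphs above, uniformly and independently. Let $W_{jk}=-1$ on the undirected edges, and draw each $W_{jj}$ uniformly from $[2,3]$. The error correlation on an undirected edge is then $(W_{jj}W_{kk})^{-1/2}\in[1/3,1/2]$. Its derivative in $W_{jj}$ is at least $1/18$ in absolute value, so its density is at most 18. Draw the coefficient of each directed edge independently from the law of this correlation. For every choice of graph, this gives an 18-smooth law on 18-regular models.

In each triple, $\beta_1$ and $\beta_3$ are independent and identically distributed, and they are independent of the choice of graph. We reveal them to the estimator, which can only help it. Let $w=1/(2\sqrt n)$. The interval $[1/3,1/2]$ can be divided into at most $1/w$ intervals of length at most $w$. By the Cauchy-Schwarz inequality, $\beta_1$ and $\beta_3$ fall in the same one with probability at least $w$. In that case $|\beta_1^2-\beta_3^2|\leq w$, and Lemma \ref{lem:tv} bounds the total variation distance between the two hypotheses by $1/2$. The Bayes error for the triple is therefore at least $w/4=1/(8\sqrt n)$.

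The triples are independent, so the optimal probability of getting all of them right is the product of the individual ones. Hence $1-\delta\leq\exp(-m/(8\sqrt n))$. The result follows from $-\log(1-\delta)\leq2\delta$.
\end{proof}

For every fixed $\kappa\geq18$, Theorems \ref{the:amp} and \ref{the:lower} thus match up to the factor $\log(p/\delta)$. We now turn to MVR CGs. There, two errors that are correlated with a third may be independent for all parameter values, so Lemma \ref{lem:trans} fails. No algorithm can make up for this.

\begin{theorem}\label{the:mvr}
Let $p\geq3$. Suppose that an estimator returns $G$ with probability at least $1/2$ for every MVR CG $G$ and every $4p$-smooth law on $4p$-regular models. Then $n\geq2\cdot4^{p-3}$.
\end{theorem}

\begin{proof}
Let $m=p-1$. For $S\subseteq\{1,\ldots,m\}$, let $G_S$ have the edge $i-p$ for $i\in S$, and the edge $i\to p$ for every other $i\leq m$. Draw the parameter $\beta_i$ of the edge at $i$ uniformly from $[1/(4m),1/(2m)]$. Since $\sum_i\beta_i\leq1/2$, the four matrices in the definition of regularity have absolute row and column sums at most 2. The law is thus $4p$-smooth, and its models are $4p$-regular.

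Under $G_S$, the variables $X_1,\ldots,X_m$ are independent standard Gaussians. Given them, $X_p$ has mean $\sum_{i\leq m}\beta_iX_i$ and variance $\nu_S=1-\sum_{i\in S}\beta_i^2\in[3/4,1]$. Choose $S$ uniformly, and condition on $\beta$. Divide $[3/4,1]$ into $2^{m-2}$ intervals of length $2^{-m}$, and replace each $\nu_S$ with the midpoint of its interval. After this replacement, all the sets $S$ in one interval generate the same distribution, so their success probabilities add up to at most 1. The overall success probability is then at most $2^{m-2}/2^m=1/4$. By Lemma \ref{lem:tv}, the replacement changes this probability by at most $2^{-m}\sqrt{n/2}$. Hence $2^{-m}\sqrt{n/2}\geq1/4$, which is the claim.
\end{proof}

The numbers $\nu_S$ in this proof are almost surely distinct, so the exact distribution does tell the graphs $G_S$ apart. The obstacle is only the sample size. The same distributions are also $16p^2$-regular AMP models, for the graphs in which $S\cup\{p\}$ is a complete chain component. Indeed, $\Theta_{ip}=-\beta_i/\nu_S$ and $\Theta_{il}=\beta_i\beta_l/\nu_S$ for distinct $i,l\in S$. Consequently, Theorem \ref{the:amp} would be false if only the coefficients were random and $\Omega$ were arbitrary.

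\section{LEARNING LWF CHAIN GRAPHS}

In an LWF model we have $B=\Omega\Gamma$. A parent then influences its child's entire chain component, with a strength that may decay exponentially along the undirected edges. The entries of $B$ have no useful lower bound, and the algorithm in Table \ref{tab:amp} does not apply. On the other hand, Lemma \ref{lem:trans} prevents the influence from dropping too much between two correlated errors. This lets us find whole components by comparing conditional variances with two thresholds. In this section, set
\[
\theta=\kappa^{-8},\qquad \alpha=\frac{\theta^2}{200},\qquad \epsilon=\frac{\alpha}{2\kappa^6},\qquad t=t(\epsilon),\qquad \gamma=\frac{\delta}{6\kappa p^2},\qquad \alpha'=\frac{(t\gamma)^2}{\kappa^3}.
\]
Let $\hat\Sigma$ be the Gram matrix of $x_1,\ldots,x_p$ divided by $\min_j\|x_j\|^2$. Table \ref{tab:lwf} gives the algorithm, which again runs in polynomial time.

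\begin{table}[t]
\caption{Algorithm for learning an LWF CG.}\label{tab:lwf}
\begin{center}
\begin{tabular}{|rl|}
\hline
& {\bf Input}: The matrix $\hat\Sigma$, and the numbers $\kappa$ and $\delta$.\\
& {\bf Output}: A graph over $V$.\\
&\\
1 & Set $A=\emptyset$, and repeat lines 2--7 $p$ times\\
2 & \quad Let $\hat M$ be the Schur complement of $\hat\Sigma_{AA}$ in $\hat\Sigma$\\
3 & \quad Set $S=\{j\notin A:\hat M_{jj}\leq1+\alpha\}$, and link $j,k\in S$ if $|\hat M_{jk}|\geq\theta/2$\\
4 & \quad Accept each connected component $L$ of $S$ with $\hat M_{jj}\leq1+\alpha'$ for all $j\in L$\\
5 & \quad For each accepted $L$, each $j\in L$ and each $k\in A\cup L$ other than $j$\\
6 & \qquad If $|((\hat\Sigma_{A\cup L,A\cup L})^{-1})_{jk}|>1/(2\kappa)$, add $k\to j$ when $k\in A$, and $j-k$ when $k\in L$\\
7 & \quad Add the accepted sets to $A$\\
8 & Return the graph\\
\hline
\end{tabular}
\end{center}
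\end{table}

\begin{lemma}\label{lem:cut}
In a $\kappa$-regular LWF model, let $L$ and $L'$ be non-empty sets that partition a chain component. Then $|\Omega_{jk}|\geq\theta$ for some $k\in L$ and $j\in L'$.
\end{lemma}

\begin{proof}
Otherwise, each row of $\Omega_{LL'}$ has Euclidean norm at most $\sqrt{\theta\kappa}$. From $\Theta\Omega=I$ we obtain $\Theta_{LL'}=-\Theta_{LL}\Omega_{LL'}\Omega_{L'L'}^{-1}$. Each row of $\Theta_{LL'}$ then has norm at most $\kappa^2\sqrt{\theta\kappa}<1/\kappa$. This is impossible, because some undirected edge joins $L$ and $L'$.
\end{proof}

\begin{theorem}\label{the:lwf}
There is an absolute constant $c$ with the following property. Let $G$ be any LWF CG, with parameters drawn from a $\kappa$-smooth law, and let $n\geq(\kappa p/\delta)^c$. Then the probability that the model is $\kappa$-regular and the algorithm in Table \ref{tab:lwf} does not return $G$ is at most $\delta$.
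\end{theorem}

\begin{proof}
We restrict attention to $\kappa$-regular models and discard three events of probability at most $\delta/3$ each. First, $\Omega$ is $\epsilon$-transitive by Lemma \ref{lem:trans}. Second, let $m_{kq}=\max\{|\Omega_{ki}|:q\to i\}$, with $m_{kq}=0$ if $q$ has no children. Given $W$, the entry $B_{kq}=\sum_i\Omega_{ki}\Gamma_{iq}$ has density at most $\kappa/m_{kq}$ whenever $m_{kq}>0$. Except with probability $2\kappa\gamma p^2=\delta/3$, we therefore have
\begin{equation}\label{eq:anti}
|B_{kq}|\geq\gamma\,m_{kq}\quad\text{for all }k,q.
\end{equation}
Third, the covariance bound quoted in the proof of Lemma \ref{lem:sample} gives $(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma$ with $\eta=\alpha'/(2\kappa^3)$, if $c$ is large enough. Relative bounds of this kind pass to principal submatrices, inverses and Schur complements. Hence every matrix entry used by the algorithm is within $\alpha'$ of its population value.

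Assume inductively that $A$ is an ancestral union of chain components. Call a chain component outside $A$ ready if all its parents are in $A$. There is one unless $A=V$. We show that line 4 accepts exactly the ready components.

For $j\notin A$, the residual of $X_j$ given $X_A$ is $N_j+\tilde Y_j$, where $\tilde Y_j$ is the residual of $Y_j$ and is independent of $N_j$. Let $e_j=\var(\tilde Y_j)$, and let $M$ be the population version of $\hat M$. Then
\begin{equation}\label{eq:excess}
M_{jj}=1+e_j\qquad\text{and}\qquad\kappa^{-3}\sum_{q\notin A}B_{jq}^2\leq e_j\leq\kappa^3\sum_{q\notin A}B_{jq}^2.
\end{equation}
All $j,k\in S$ have $e_j,e_k\leq2\alpha$, so $|M_{jk}-\Omega_{jk}|\leq3\sqrt{2\alpha}=3\theta/10$ by the Cauchy-Schwarz inequality. As $\alpha'\leq\theta/10$, line 3 never links nodes of different chain components, and it links all $j,k\in S$ with $|\Omega_{jk}|\geq\theta$. On a ready component every $e_j$ is zero. By Lemma \ref{lem:cut}, such a component is a connected component of $S$, and it is accepted.

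Now let $L$ be a connected component of $S$ inside a chain component $\tau$ that is not ready. There is an edge $q_0\to i_0$ with $q_0\notin A$ and $i_0\in\tau$. Since $\Gamma_{i_0q_0}=\sum_l\Theta_{i_0l}B_{lq_0}$, some $l\in\tau$ has $|B_{lq_0}|\geq\kappa^{-2}$. Then $e_l\geq\kappa^{-7}>2\alpha$, and so $L\neq\tau$. Lemma \ref{lem:cut} gives $k\in L$ and $j\in\tau\setminus L$ with $|\Omega_{jk}|\geq\theta\geq\epsilon$. The node $j$ is not in $S$, because it would then be linked to $k$. Hence $e_j\geq\alpha/2$.

By (\ref{eq:excess}) and $\sum_q|B_{jq}|\leq\kappa$, some $q\notin A$ has $|B_{jq}|\geq\alpha/(2\kappa^4)$. We have $B_{jq}=\sum_i\Omega_{ji}\Gamma_{iq}$, and the absolute column sums of $\Gamma$ are at most $\kappa^2$. So $|\Omega_{ji}|\geq\epsilon$ for some child $i$ of $q$. Transitivity gives $m_{kq}\geq|\Omega_{ki}|\geq2t$. Then (\ref{eq:anti}) and (\ref{eq:excess}) give $e_k\geq\kappa^{-3}(2t\gamma)^2=4\alpha'$, and line 4 rejects $L$. This completes the induction.

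Finally, for a ready component $L$, the rows of $(\Sigma_{A\cup L,A\cup L})^{-1}$ indexed by $L$ consist of the blocks $-\Gamma_{LA}$ and $\Theta_{LL}$. Since $\alpha'<1/(2\kappa)$, line 6 adds exactly the edges of $G$.
\end{proof}

Theorems \ref{the:amp}, \ref{the:mvr} and \ref{the:lwf} settle polynomial learnability under smooth laws for all three interpretations. Two quantitative questions remain. We do not know whether the logarithm in Theorem \ref{the:amp} can be removed, and we have not determined the optimal exponent of $p$ for LWF CGs. We have also made no effort to reduce the powers of $\kappa$, so the thresholds above would need tuning before the algorithms are used in practice.

\begin{thebibliography}{99}

\bibitem[Andersson et~al.(2001)]{AMP}
S.~A. Andersson, D.~Madigan and M.~D. Perlman. Alternative Markov properties for chain graphs. \emph{Scandinavian Journal of Statistics}, 28:33--85, 2001.

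\bibitem[Chen et~al.(2019)]{CDW}
W.~Chen, M.~Drton and Y.~S. Wang. On causal discovery with an equal-variance assumption. \emph{Biometrika}, 106:973--980, 2019.

\bibitem[Cox and Wermuth(1996)]{CW}
D.~R. Cox and N.~Wermuth. \emph{Multivariate Dependencies: Models, Analysis and Interpretation}. Chapman \& Hall, 1996.

\bibitem[Fang et~al.(2026)]{FQW}
Q.~Fang, X.~Qiao and Z.~Wang. Time series Gaussian chain graph models. arXiv:2604.07018, 2026.

\bibitem[Frydenberg(1990)]{Frydenberg}
M.~Frydenberg. The chain graph Markov property. \emph{Scandinavian Journal of Statistics}, 17:333--353, 1990.

\bibitem[Gao et~al.(2022)]{GTA}
M.~Gao, W.~M. Tai and B.~Aragam. Optimal estimation of Gaussian DAG models. In \emph{AISTATS}, 2022.

\bibitem[Ghoshal and Honorio(2018)]{GH}
A.~Ghoshal and J.~Honorio. Learning linear structural equation models in polynomial time and sample complexity. In \emph{AISTATS}, 2018.

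\bibitem[Lauritzen and Wermuth(1989)]{LW}
S.~L. Lauritzen and N.~Wermuth. Graphical models for associations between variables, some of which are qualitative and some quantitative. \emph{Annals of Statistics}, 17:31--57, 1989.

\bibitem[Ma et~al.(2008)]{MXG}
Z.~Ma, X.~Xie and Z.~Geng. Structural learning of chain graphs via decomposition. \emph{Journal of Machine Learning Research}, 9:2847--2880, 2008.

\bibitem[Misra et~al.(2020)]{MVL}
S.~Misra, M.~Vuffray and A.~Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. In \emph{COLT}, 2020.

\bibitem[Pe\~{n}a(2012)]{Pena2012}
J.~M. Pe\~{n}a. Learning AMP chain graphs under faithfulness. In \emph{European Workshop on Probabilistic Graphical Models}, 2012.

\bibitem[Pe\~{n}a(2018)]{Pena2018}
J.~M. Pe\~{n}a. Identifiability of Gaussian structural equation models with dependent errors having equal variances. arXiv preprint, 2018.

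\bibitem[Peters and B\"uhlmann(2014)]{PB}
J.~Peters and P.~B\"uhlmann. Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika}, 101:219--228, 2014.

\bibitem[Spielman and Teng(2004)]{ST}
D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51:385--463, 2004.

\bibitem[Vershynin(2018)]{Vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wang and Bhattacharyya(2022)]{WB}
Y.~Wang and A.~Bhattacharyya. Identifiability of linear AMP chain graph models. In \emph{AAAI}, 2022.

\bibitem[Wang and Drton(2023)]{WD}
Y.~S. Wang and M.~Drton. Causal discovery with unobserved confounding and non-Gaussian data. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Zhao et~al.(2024)]{ZZW}
R.~Zhao, H.~Zhang and J.~Wang. Identifiability and consistent estimation for Gaussian chain graph models. \emph{Journal of the American Statistical Association}, 119, 2024.

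\end{thebibliography}

\end{document}
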